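# Asymmetric Differential Privacy without Randomness Alignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pure differential privacy (DP) cannot answer a non-constant decision problem with one-sided error. Takagi, Cao, and Yoshikawa showed that asymmetric differential privacy (ADP) removes this obstacle, and they gave ADP mechanisms for threshold queries, top-k queries, and location monitoring. Their privacy proofs depend on a general theorem about randomness alignment. This paper replaces that theorem with one conditioning step. First, we observe that each mechanism publishes a selection of noisy answers, and that lowering the other answers does not change the selection. Then, we show that this property and the memorylessness of exponential noise imply privacy, with a cost only for the published answers. Finally, we recover their error bounds and all of their mechanism theorems with the same constants, using no external privacy theorem.

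## 1 INTRODUCTION

Differential privacy (DP) [5] is the usual standard for publishing statistics about individuals. However, its noise can be wrong in both directions. Suppose that a location is announced as safe when few infected people have visited it. Under pure DP, if this announcement is possible on a safe dataset, it is also possible on an unsafe one.

Takagi, Cao, and Yoshikawa [9] introduced asymmetric differential privacy (ADP) for this problem. Their main result is that ADP permits the one-sided publication that pure DP forbids. It is spread over several statements, all of which we prove.

| Statement | In [9] | Here |
|---|---|---|
| Upper bounds on the probability of a guaranteed answer in DP and ADP | Theorems 8, 9 | Theorem 2 |
| Exponential noise satisfies ADP and attains the ADP bound | Theorems 10, 11 | Theorems 3, 4 |
| Four mechanisms for many queries satisfy ADP, with no cost for unpublished values | Theorems 12–15 | Theorems 5, 6 |

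The difficulty is in the last row. The proofs in [9] construct four maps between noise vectors. They then apply a lemma of Ding et al. [2, Lemma 1], transferred to ADP. That lemma needs the notions of local alignment, acyclicity, and alignment cost, and it has five hypotheses.

We use the following observation instead. Passing to a neighboring dataset lowers the true answers. Lowering an unpublished answer is harmless. Lowering a published answer is undone exactly by conditioning its noise to be at least the amount lost. The conditioning event has probability at least $e^{-\epsilon}$, which gives the privacy inequality.

This paper makes two contributions.

- We prove a selection theorem by one conditioning step. It needs no alignment, density, or formula for the output distribution.
- We obtain the one-sided noise mechanism and all four algorithms of [9] as instances. Each instance reduces to counting how many published answers one record can affect.

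The simplification lies in the privacy proofs. The upper bounds in the first row already have a short proof by group privacy. We include that proof for completeness and claim no new idea for it.

### 1.1 Related Work

The idea of paying for the selected coordinates and leaving the others alone comes from the alignments in [2, 9]. A similar argument appears in the analysis of report noisy max [6]. We keep this idea and remove the general machinery that justifies it. Such justification does need care, since several published sparse vector variants are not private [8].

The shortest related argument that we know is due to Ghazi et al. [7, Theorem 5.3]. They analyze repeated threshold tests with exponential noise by writing the likelihood ratio as a product over rounds and bounding two kinds of factors. Our condition (2) corresponds to their *bounded realized sensitivity*. Their theorem allows adaptive queries, which are not needed here, but it releases only yes/no answers. Extending their calculation to [9] would require densities for the released values and a separate likelihood formula for top-k selection. Conditioning handles these cases together, without computing a likelihood.

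One-sided exponential noise was used earlier by Doudalis et al. [4]. Ding et al. [1] used memorylessness in private selection for another purpose, to identify permute-and-flip with report noisy max. D'Oliveira et al. [3] study optimal binary mechanisms through the graph of neighboring datasets.

A later version [10] of the source paper changes the notion of a policy. Our definitions and theorem numbers follow the three-author version [9].

## 2 BACKGROUND

We first recall the privacy definitions. Then, we describe the queries and the noise. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $D=(r^1,\dots,r^n)$ | A dataset of $n$ records with binary attributes |
| $D\to D'$ | $D$ is $P$-neighboring to $D'$ |
| $m$ | A randomized mechanism |
| $f$, $q$ | A real-valued query and a decision problem |
| $\lambda$ | A noise variable or noise vector |
| $[t]$ | The set $\{1,\dots,t\}$ |

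Table 1: Notation.

### 2.1 Asymmetric Differential Privacy

A *policy* $P$ declares each value of each attribute to be sensitive or non-sensitive. For records, we write $r\to r'$ if $r'$ agrees with $r$ wherever $r$ has a non-sensitive value. This relation is reflexive and transitive. For datasets, we write $D\to D'$ if $D'$ arises by replacing one record $r$ of $D$ with a record $r'$ such that $r\to r'$.

**Definition 1 (DP [5, 6] and ADP [9]).** Let $\epsilon>0$ and $\delta\ge0$. Consider the requirement that, for all measurable $S$,

$$\Pr[m(D)\in S]\le e^{\epsilon}\Pr[m(D')\in S]+\delta. \tag{1}$$

The mechanism $m$ satisfies *$(\epsilon,\delta)$-DP* if (1) holds whenever $D$ and $D'$ differ in one record. It satisfies *$(P,\epsilon)$-ADP* if (1) holds with $\delta=0$ whenever $D\to D'$.

Applying a fixed measurable function to the output preserves both properties, since we may replace $S$ by its preimage.

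**Example 1 (Visit policy).** Let 1 ("visited") be sensitive and 0 be non-sensitive. Then $r\to r'$ means that $r'\le r$ in every attribute.

### 2.2 Counting Query and Decision Problem

The *$P$-sensitivity* of $f$ is the maximum of $|f(D)-f(D')|$ over $D\to D'$. We call $f$ *decreasing* if $D\to D'$ implies $f(D)\ge f(D')$, and *increasing* if $-f$ is decreasing. A *counting query* returns the number of records that satisfy a fixed condition.

A *decision problem* is a function $q$ from datasets to $\{0,1\}$. A binary mechanism is *true-biased* if $\Pr[m(D)=1]=0$ whenever $q(D)=0$. Its output 1 is then called a *one-sided true positive* (OTP).

### 2.3 Exponential Noise

We write $\lambda\sim\mathrm{Exp}(a)$ if $\Pr[\lambda\ge s]=e^{-as}$ for all $s\ge0$. Since $e^{-a(s+u)}/e^{-as}=e^{-au}$, this distribution is *memoryless*: the law of $\lambda$ given $\lambda\ge s$ is the unconditional law of $s+\lambda$.

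## 3 NEW PROOF TECHNIQUE

In this section, we define the property that the mechanisms share. Then, we prove that it implies ADP.

### 3.1 Stable Selection

**Definition 2 (Stable selection rule).** A *selection rule* is a measurable map $\sigma$ from $\mathbb R^t$ to the subsets of $[t]$. Its *release* is

$$h(z)=\{(i,z_i): i\in\sigma(z)\}.$$

The rule is *stable* if lowering any coordinates of $z$ outside $\sigma(z)$ leaves the selection, and hence the release, unchanged.

**Example 2 (Top-k).** Select the $k$ largest coordinates, breaking ties by index. This rule is stable, because lowering a loser cannot make it overtake a winner.

**Example 3 (Threshold scan).** Fix thresholds $T_1,\dots,T_t$ and visit $i=1,\dots,t$ in order. Either skip or test $i$, depending only on which earlier indices were selected. Select a tested index if $z_i\ge T_i$.

This rule is stable by induction on $i$. If the earlier selections are unchanged, so is the decision to skip. A selected coordinate keeps its value and passes again, while a failed coordinate can only be lowered and fails again. Moreover, $h(z)$ determines the whole transcript of skips, failed tests, and selected values.

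### 3.2 Selection Theorem

**Theorem 1.** *Let $f=(f_1,\dots,f_t)$ consist of decreasing queries, let $\sigma$ be stable, and let $\lambda_1,\dots,\lambda_t\sim\mathrm{Exp}(a)$ be independent. Suppose that, for all $D\to D'$ and all $I$ in the range of $\sigma$,*

$$a\sum_{i\in I}\bigl(f_i(D)-f_i(D')\bigr)\le\epsilon. \tag{2}$$

*Then $m(D)=h(f(D)+\lambda)$ satisfies $(P,\epsilon)$-ADP.*

**Proof.** Fix $D\to D'$ and put $x=f(D)$ and $x'=f(D')$, so that $x\ge x'$ coordinatewise. The ADP inequality adds over disjoint sets, so we may assume that all outputs in $S$ have the same selected set $I$. Let $y$ agree with $x$ on $I$ and with $x'$ elsewhere. Let $B$ be the event that $\lambda_i\ge x_i-x'_i$ for all $i\in I$. Then

$$\Pr[h(x'+\lambda)\in S]\;\ge\;\Pr[B]\,\Pr[h(y+\lambda)\in S]\;\ge\;e^{-\epsilon}\Pr[h(x+\lambda)\in S].$$

The first inequality holds because, by independence and memorylessness, the law of $x'+\lambda$ given $B$ is the law of $y+\lambda$. For the second, (2) says that $\Pr[B]\ge e^{-\epsilon}$, and stability gives $h(y+\lambda)=h(x+\lambda)$ whenever $h(x+\lambda)\in S$.

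Q.E.D. □

## 4 THEORETICAL BOUND OF ONE-SIDED ERROR

Here, we derive both upper bounds by the standard path argument, as in [9].

**Definition 3 (Minimum step).** The *minimum step* to $D$ is the least $k$ for which there is a path $D_0\to\dots\to D_k=D$ with $q(D_0)=0$. Statements about the minimum step assume that such a path exists.

**Theorem 2 (OTP in DP and ADP).** *Let $m$ be true-biased for $q$, and let $q(D)=1$.*

1. *If $m$ satisfies $(\epsilon,\delta)$-DP and $D$ is at Hamming distance $k$ from a dataset with answer 0, then*
$$\Pr[m(D)=1]\le\delta\sum_{i=1}^{k}e^{(i-1)\epsilon}.$$
*In particular, pure DP gives no OTP for a non-constant $q$.*

2. *If $m$ satisfies $(P,\epsilon)$-ADP and the minimum step to $D$ is $k$, then*
$$\Pr[m(D)=1]\le1-e^{-k\epsilon}.$$

**Proof.** Take a path $D_0,\dots,D_k=D$ in the relevant neighboring relation with $q(D_0)=0$. Put $p_j=\Pr[m(D_j)=1]$, so that $p_0=0$. DP applied to the output 1 gives $p_j\le e^\epsilon p_{j-1}+\delta$. ADP applied to the output 0 gives $1-p_j\ge e^{-\epsilon}(1-p_{j-1})$. Each claim follows by induction.

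Q.E.D. □

*Remark.* Definition 3 uses the direction of the path in the proof of [9, Theorem 9]. The wording of that theorem can also be read as a path from $D$ to a dataset with answer 0. The bound holds under that reading too, since ADP then gives $\Pr[m(D)=1]\le e^{k\epsilon}\cdot0=0$.

## 5 MECHANISMS

We now apply Theorem 1 to the mechanisms of [9]. First, we treat a single query. Then, we treat top-k queries and location monitoring. As in the original proofs, a run has an arbitrary finite length. We draw all noise in advance, including noise for skipped queries, which does not change the output distribution.

### 5.1 Asymmetric Laplace Mechanism

**Definition 4 (aLap [9]).** Let $f$ have $P$-sensitivity $\Delta>0$, and let $\lambda\sim\mathrm{Exp}(\epsilon/\Delta)$. The mechanism aLap returns $f(D)+\lambda$ if $f$ is decreasing and $f(D)-\lambda$ if $f$ is increasing. Otherwise, it adds ordinary Laplace noise, whose density at $u$ is proportional to $e^{-\epsilon|u|/\Delta}$.

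**Theorem 3.** *aLap satisfies $(P,\epsilon)$-ADP.*

**Proof.** For decreasing $f$, use Theorem 1 with $t=1$ and $\sigma\equiv\{1\}$. For increasing $f$, apply this to $-f$ and negate the output. The remaining case is classical [5]: by the triangle inequality, a shift of at most $\Delta$ changes the Laplace density by a factor of at most $e^\epsilon$.

Q.E.D. □

#### 5.1.1 Decision Problem

Let $f$ be a decreasing counting query with $P$-sensitivity 1, and let $T$ be an integer. Let $q(D)=1$ exactly when $f(D)<T$. The mechanism answers 1 exactly when $f(D)+\lambda<T$, where $\lambda\sim\mathrm{Exp}(\epsilon)$. It satisfies ADP by Theorem 3.

**Theorem 4.** *This mechanism is true-biased. If $q(D)=1$ and the minimum step to $D$ is $k$, it gives OTP with probability $1-e^{-k\epsilon}$, which is optimal.*

**Proof.** The mechanism is true-biased because $\lambda\ge0$. It answers 1 with probability $1-e^{-s\epsilon}$, where $s=T-f(D)$. Each step lowers $f$ by at most 1, so $k\ge s$.

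Conversely, let a path lead to $D$ from $D_0$ with $f(D_0)\ge T$. At least $s$ positions are counted in $D_0$ but not in $D$. Copy the records of $D_0$ into $D$ at exactly $s$ of these positions. The resulting dataset has count $T$. By transitivity of $\to$ on records, undoing the copies one at a time is a path of length $s$ to $D$. Hence $k=s$, and Theorem 2 gives optimality.

Q.E.D. □

*Remark.* For increasing $f$, apply the theorem to the counting query $n-f$. The guaranteed answer is then "above the threshold". An integer threshold is implicit in [9, Theorem 11] and is needed for the exact formula. Rounding $T$ up does not change the problem $f(D)<T$.

### 5.2 Top-k Query

Let $f_1,\dots,f_t$ be decreasing queries with $P$-sensitivity at most 1.

- The *asymmetric report noisy max algorithm* [9, Algorithm 1] adds independent $\mathrm{Exp}(\epsilon/k)$ noise to the answers. It returns the $k$ largest noisy values in order, with their indices.
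- The *asymmetric sparse vector technique* [9, Algorithm 2] adds independent $\mathrm{Exp}(\epsilon/c)$ noise. For each $i$ in turn, it returns the noisy value if that value is at least $T_i$, and 0 otherwise. It stops after $c$ values have reached their thresholds.

**Theorem 5.** *Both algorithms satisfy $(P,\epsilon)$-ADP.*

**Proof.** The first output is a function of the release in Example 2, with $|I|=k$ and $a=\epsilon/k$. The second is a function of the release in Example 3, with $|I|\le c$ and $a=\epsilon/c$. Each difference in (2) is at most 1, so Theorem 1 applies.

Q.E.D. □

### 5.3 Location Monitoring

Here, we use the visit policy, a threshold $T$, and independent $\mathrm{Exp}(\epsilon)$ noise. Let $W_i\subseteq[n]$ be the positions of the records held at update $i$. This schedule is the same for neighboring datasets. As before, a test publishes the noisy count if it is at least $T$, and 0 otherwise.

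- *Monitoring a location* [9, Algorithm 3] tests the number of visitors in $W_i$. Publishing a noisy count marks all records in $W_i$. An update that contains a marked record is skipped.
- *Monitoring locations at a designated time* [9, Algorithm 4] tests, for each update $i$ and location $l$, the number of records in $W_i$ that were at $l$ at that time. Once a noisy count is published for a location, its later tests are skipped. Each record is at no more than one location at the designated time.

**Theorem 6.** *Both algorithms satisfy $(P,\epsilon)$-ADP.*

**Proof.** Both are threshold scans of decreasing counts. In the first, the selected updates have disjoint sets $W_i$. In the second, the selected tests concern distinct locations. In either case, each record of $D$ contributes to at most one selected count. Replacing that record therefore lowers the sum of the selected counts by at most 1. Thus (2) holds with $a=\epsilon$, and Theorem 1 applies.

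Q.E.D. □

In all three scans, the noise is non-negative, so every below-the-threshold answer is correct.

*Remark.* The common schedule is used implicitly in the proof of [9, Theorem 14], and that theorem can fail without it. Suppose that a single record is held for two updates if it shows a visit, and is never held otherwise. A published count followed by a skip then has positive probability with the visit and probability zero without it.

## 6 CONCLUSION

We proved Theorems 8–15 of Takagi, Cao, and Yoshikawa with their original constants. The upper bounds use the known path argument. The privacy of every mechanism with one-sided noise follows from one conditioning step, which replaces the alignment theorem, its transfer to ADP, and the four alignments. To certify another mechanism of this kind, it is enough to check that its selection rule is stable and that it satisfies (2).
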